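# The volume of a convex body under an unknown sampling density

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Poisson point process of intensity $\lambda f$ is observed on an unknown convex body $C\subseteq\mathbb R^d$, $d\ge2$, which lies between two given balls and is otherwise arbitrary. The function $f$ is unknown as well. It is bounded away from zero and belongs to a given Hölder ball of order $\beta$. We find the smoothness at which ignorance of $f$ starts to hinder estimation of the volume:
$$\beta^*=\max\Big\{\frac{d-1}{4},\ \frac{d^2-d-4}{2d+2}\Big\}.$$
For $\beta>\beta^*$, a weighted count of the vertices of the convex hull asymptotically attains the worst-case risk of the unbiased estimator that knows $f$, with no loss in the constant. For $\beta<\beta^*$, every estimator loses a power of $\lambda$ in the worst case. We also determine the minimax rate, up to logarithmic factors, for all $\beta$ above an explicit bound smaller than one ($1/8$ suffices in the plane). It is the slowest of three rates, two of which come from interactions between the density and the boundary.

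## 1 Introduction

Estimating the size of a region from points scattered in it is a basic task of spatial statistics, and convexity is a standard shape assumption. For $n$ uniform points the problem is well understood. The volume of the convex hull has a worst-case bias of order $n^{-2/(d+1)}$. Korostelev and Tsybakov (1993) and Gayraud (1997) showed that this bias can be corrected, which leads to the minimax rate $n^{-(d+3)/(2d+2)}$. Baldin and Reiß (2016) found the exact correction for a Poisson process of constant intensity $\lambda$: adding $1/\lambda$ for each vertex of the hull gives the unbiased estimator of minimal variance. Last and Molchanov (2025) extended the construction to general hulls and to any intensity measure that is known.

All these corrections convert a number of points into a volume. The conversion factor is the sampling density at the boundary, and a wrong factor brings back the full order of the bias. A bias of the same kind is a well-known obstacle in frontier analysis, see Kneip, Simar and Wilson (2015). The closest earlier result for an unknown density is due to Gayraud (1997), who inserts a kernel density estimator; see the account in Arias-Castro, Pateiro-López and Rodríguez-Casal (2019). If the bias of such a plug-in is bounded by the missing volume times the density error, one gets $n^{-2/(d+1)-\beta/(2\beta+d)}$ for a $\beta$-Hölder density. This is negligible only for $\beta>d(d-1)/4$. To our knowledge, neither the smoothness that is really needed nor the rate below it has been determined.

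We study these questions in the Poisson model. Let $B$ be the closed unit ball of $\mathbb R^d$, $d\ge2$, and fix $R\ge3$, $L\ge2$ and $\beta>0$. We observe a Poisson point process (PPP) $\mathcal N$ with intensity $\lambda f\mathbf 1_C$, where
$$C\in\mathbf C=\{C\text{ compact, convex}: B\subseteq C\subseteq RB\},\qquad f\in\mathbf F=\{f:\mathbb R^d\to[1/L,L]:\ \|f\|_{(\beta)}\le L\}.$$
With $k$ the largest integer strictly below $\beta$, the norm $\|f\|_{(\beta)}$ is the maximum of the sup-norms of the derivatives of order at most $k$ and the $(\beta-k)$-Hölder seminorms of those of order $k$. Thus $\beta=1$ means Lipschitz continuity. No regularity of $\partial C$ is assumed. The minimax risk is
$$\mathcal R_\lambda=\inf_{\hat\vartheta}\sup_{C\in\mathbf C,\,f\in\mathbf F}\mathbb E\big[(\hat\vartheta-|C|)^2\big]^{1/2}.$$

Our results involve the exponent $\rho=\min(\rho_0,\rho_1,\rho_2)$, where
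$$\rho_0=\frac{d+3}{2(d+1)},\qquad \rho_1=\frac{3(\beta+1)}{d+2\beta+2},\qquad \rho_2=\frac{2(d+2)(\beta+2)}{(d+1)(d+2\beta+4)}.$$
The first is the exponent of the uniform model. We have $\rho_1\ge\rho_0$ exactly when $\beta\ge(d-1)/4$, and $\rho_2\ge\rho_0$ exactly when $\beta\ge(d^2-d-4)/(2d+2)$. Hence $\rho=\rho_0$ if and only if $\beta\ge\beta^*$. For $d=2,3,4,5$ the threshold $\beta^*$ equals $1/4$, $1/2$, $4/5$, $4/3$.

Theorem 4.5 is an oracle inequality with leading constant one, valid for $\beta>\beta^*$. Theorem 5.1 bounds $\mathcal R_\lambda$ from below by a multiple of $\lambda^{-\rho}$ for every $\beta>0$, so the threshold is sharp in every dimension. Theorem 5.2 shows that
$$\mathcal R_\lambda=\lambda^{-\rho}\quad\text{up to logarithmic factors, for all }\beta\ge\beta_-,$$
where $\beta_-$ is the smaller root of $(d+1)(d+4)\beta=(d-1)(d+4\beta^2)$. We always have $\beta_-<1$, and $\beta_-$ is at most $1/8$, $1/4$, $1/3$ for $d=2,3,4$. For example, an unknown Lipschitz density is asymptotically harmless exactly when $d\le4$, and it allows a rate faster than $\lambda^{-1/2}$ exactly when $d\le7$. For $\beta<\beta_-$ we prove bounds but do not determine the rate. Proposition 5.3 shows that the formula $\lambda^{-\rho}$ fails for very small $\beta$. Our estimator uses $\beta$, $L$ and $R$; adaptation is not addressed.

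After geometric preparations in Section 2 and the oracle case in Section 3, we construct in Section 4 an estimator of the form
$$|\hat C|+\frac1{\lambda'}\sum_{X\text{ new vertex}}\hat W(X),\qquad \lambda'\approx\lambda .$$
The weight $\hat W$ replaces $1/f$. It may be very noisy at each point, but its integrals over differences of convex sets are accurate. The main difficulty is that $f$ is needed outside the convex hull, where we cannot tell whether a region is empty because $f$ is small or because $C$ has ended. We therefore use kernels that are guaranteed to lie in $C$ whenever their base point does. Convexity permits very flat kernels of this kind, and all admissible aspect ratios are combined. Section 5 contains the lower bounds, and three technical proofs are given in the Appendix.

Several tools are borrowed. Multilinear estimation of nonlinear functionals goes back to Bickel and Ritov (1988), Birgé and Massart (1995) and Kerkyacharian and Picard (1996). The truncation in Lemma 4.2 is in the spirit of Robins et al. (2008), and the correlated signs in our bound for $\rho_2$ follow Robins et al. (2009). The parabolic cells resemble the curvelets of Candès and Donoho (2004).

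## 2 Digression on the boundary layer of a convex body

We put $m=d-1$ and $\alpha=\min(\beta,1)$, and we take $\lambda$ large. Constants $c,c_0,\dots$ depend only on $d,\beta,L,R$. We write $a\lesssim b$ for $a\le cb$, and $a\sim b$ if also $b\lesssim a$. The notation $a\preceq b$ means $a\lesssim b(\log\lambda)^c$.

The *wet part* $C(v)$ consists of those points of $C$ that lie in a closed half-space meeting $C$ in volume at most $v$.

**2.1 Lemma.** *Let $C\in\mathbf C$ and $f\in\mathbf F$.*

(a) *For $v,t>0$ we have $|\{z\in C(v):\operatorname{dist}(z,\partial C)\ge t\}|\lesssim v^2t^{-d}$ and $|C(v)|\lesssim v^{2/(d+1)}$.*

(b) *Let $\eta$ be a PPP with intensity $\nu f\mathbf 1_C$, $\sqrt\lambda\le\nu\le\lambda$. With probability at least $1-\lambda^{-10}$, we have $C\setminus\operatorname{conv}\eta\subseteq C(c\nu^{-1}\log\lambda)$.*

*Proof.* As in Klartag (2006), we use $\Lambda(\omega)=\log\int_C\exp(\omega\cdot u)\,du$. Its gradient is a diffeomorphism from $\mathbb R^d$ onto the interior of $C$. The point $z=\nabla\Lambda(\omega)$ and the matrix $\Sigma=\nabla^2\Lambda(\omega)$ are the mean and covariance of a log-concave law on $C$.

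A centred log-concave real variable $Y$ satisfies $\operatorname{ess\,sup}Y\ge\frac12\mathbb E|Y|\ge c(\operatorname{Var}Y)^{1/2}$. Hence $z+c\Sigma^{1/2}B\subseteq C$. Every half-space containing $z$ contains half of this ellipsoid, so $z\in C(v)$ implies $\det\Sigma\lesssim v^2$.

For $z'\in C$, the divergence theorem applied to $(u-z')\exp(\omega\cdot u)$ gives $\omega\cdot(z'-z)\le d$. Thus $\operatorname{dist}(z,\partial C)\ge t$ implies $|\omega|\le d/t$. Changing variables from $z$ to $\omega$ proves the first bound. The points within distance $t$ of $\partial C$ have volume $\lesssim t$, and $t=v^{2/(d+1)}$ gives the second.

A point outside the hull lies in a closed half-space containing no point of $\eta$. So (b) is the $\varepsilon$-net theorem of Haussler and Welzl (1987), applied conditionally on the number of points. ∎

**Charts.** Write $z=(x,y)\in\mathbb R^m\times\mathbb R$. Cover the shell $\{1\le|z|\le R\}$ by finitely many rotated copies of $\{|x|<1/8,\ y>1/2\}$, and fix a smooth, compactly supported partition of unity subordinate to this cover. We describe everything in one chart, whose cutoff function is called $\zeta$.

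For $K\in\mathbf C$ let $g_K(x)=\max\{y:(x,y)\in K\}$. This function is concave on $\{|x|\le1\}$ with values in $[0,R]$. On $\{|x|\le1/2\}$ it is therefore $2R$-Lipschitz, and its Hessian is a measure of bounded mass. For $|x|\le1/2$ and $0\le y\le g_K(x)$, the point $(x,y)$ lies in $K$, and convexity gives
$$\operatorname{dist}((x,y),\partial K)\ge(g_K(x)-y)/(2R).\tag{2.1}$$

**Cells.** Let $v$ be small, let $h=v^{2/(d+1)}$, and let $\check C\in\mathbf C$ satisfy
$$\check C\subseteq C,\qquad C\setminus\check C\subseteq C(v).\tag{2.2}$$
Put $\check g=g_{\check C}$. A *level* is a number $e\in\{h,2h,4h,\dots\}$ with $e\le2R$.

Consider the dyadic cubes $Q\subseteq\mathbb R^m$ that meet $\{|x|\le1/8\}$. Write $\ell$ for the side of $Q$, $x_Q$ for its centre and $tQ$ for its concentric dilate. Call $Q$ *$e$-flat* if $\ell\le c_0\sqrt e$ and some affine function $\sigma_Q$ satisfies $|\check g-\sigma_Q|\le e/4$ on $9Q$. Here $c_0$ is so small that $100\sqrt m\,Q\subseteq\{|x|\le1/2\}$. Each maximal $e$-flat cube defines a *cell*
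$$S=\{(x,y):\ x\in\tfrac32Q,\ \ e/2\le y-\sigma_Q(x)+h\le5e/2\},$$
with level $e$, side $\ell$ and slope $p=\nabla\sigma_Q$. Its *cell coordinates* are $((x-x_Q)/\ell,\ (y-\sigma_Q(x))/e)$. The cells depend only on $\check C$ and $h$. The following lemma is proved in the Appendix.

**2.2 Lemma.** *Assume (2.2).*

(a) *Every cell satisfies $e\lesssim\ell\lesssim\sqrt e$ and $|p|\lesssim1$.*

(b) *There are functions $\chi_S\ge0$, supported in $S$ and determined by $\check C$ and $h$, with $\sum_S\chi_S\le\zeta$ and equality on $C\setminus\check C$. In cell coordinates their derivatives up to order two are $\lesssim1$.*

(c) *If $(x,y)\in S\cap C$ and $|t|\le\ell$, then $g_C(x+t)\ge y+p\cdot t-3e|t|/\ell$.*

(d) *Let $a(e,\ell)$ be $\ell^m$ times the number of cells of level $e$ and side $\ell$ that meet $C$. Then*
$$a(e,\ell)\lesssim\min\{\ell^2/e,\ (h/e)^{d+1}\}.$$

Part (d) says that most of the layer $C\setminus\check C$ is covered by cells of height about $h$ and side about $\sqrt h$. It takes the place of a smoothness assumption on $\partial C$.

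## 3 Oracle case: the density is known

The next identity is due to Baldin and Reiß (2016) for constant weights and to Last and Molchanov (2025) in general. We include the short proof because we need a hull with a fixed seed.

**3.1 Lemma.** *Let $\eta$ be a PPP with intensity $\nu f\mathbf 1_C$, and let $K\subseteq C$ be compact and convex, possibly empty. Put $\hat C=\operatorname{conv}(K\cup\eta)$, and let $\mathcal V$ be the set of $X\in\eta$ with $X\notin\operatorname{conv}(K\cup(\eta\setminus\{X\}))$. For bounded measurable $W$, the variable*
$$M=\frac1\nu\sum_{X\in\mathcal V}W(X)-\int_{C\setminus\hat C}fW$$
*is centred, and $\mathbb E[M^2]=\nu^{-1}\mathbb E\int_{C\setminus\hat C}fW^2$.*

*Proof.* Let $I_z=\mathbf 1(z\notin\hat C)$, and let $I_z^{z'}$ be the same indicator after $z'$ has been added to $\eta$. The Mecke formula gives $\mathbb E M=0$. It also shows that $\mathbb E[M^2]$ is the stated term plus
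$$\iint_{C^2}(fW)(z)\,(fW)(z')\,\mathbb E\big[(I_z^{z'}-I_z)(I_{z'}^{z}-I_{z'})\big]\,dz\,dz'.$$
The product in brackets vanishes unless $z,z'\notin\hat C$ and $\operatorname{conv}(\hat C\cup\{z\})=\operatorname{conv}(\hat C\cup\{z'\})$. In that case $z=z'$, because this set has only one extreme point outside $\hat C$. ∎

Take $\eta=\mathcal N$, $K=\emptyset$ and $W=1/f$. We obtain the unbiased estimator
$$\hat\vartheta_{oracle}=|\operatorname{conv}\mathcal N|+\sum_{X\in\mathcal V}\frac1{\lambda f(X)},\qquad \operatorname{Var}(\hat\vartheta_{oracle})=\frac1\lambda\,\mathbb E\int_{C\setminus\operatorname{conv}\mathcal N}\frac1f\ \lesssim\ \lambda^{-2\rho_0}.\tag{3.1}$$
For the last bound, thin $\mathcal N$ to the constant intensity $\lambda/L$. The expected missing volume is then $\lesssim\lambda^{-2/(d+1)}$, by Bárány and Larman (1988) and the Poissonisation in Baldin and Reiß (2016).

## 4 Unknown density: weighting the vertices

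The estimator has two tuning parameters $v$ and $r$, subject to
$$\lambda^{-1}\log^3\lambda\le v\le\lambda^{-1/2},\qquad h=v^{2/(d+1)},\qquad r_0=v^{1/d},\qquad h\le r\le r_0 .$$
Note that $r_0^2\le h\le r$.

By independent marking we split $\mathcal N$ into independent processes. The auxiliary processes $\mathcal N_0,\dots,\mathcal N_J$ have intensity $\nu f\mathbf 1_C$ with $\nu=\lambda/\log\lambda$. The main process $\mathcal N'$ has intensity $\lambda'f\mathbf 1_C$ with $\lambda'=\lambda-(J+1)\nu$. The constant $J$ is fixed below. Put $\check C=\operatorname{conv}(B\cup\mathcal N_0)$.

**4.1 Lemma.** *There are $c>0$ and an estimator $\hat f\in\mathbf F$, based on $\mathcal N_0$, such that the event*
$$\mathcal G=\Big\{C\setminus\check C\subseteq C(v),\ \ \sup_C|\hat f-f|\le\lambda^{-c}\Big\}$$
*has probability at least $1-2\lambda^{-10}$.*

The proof is in the Appendix. Up to and including Proposition 4.4, we condition on $\mathcal N_0$ and assume that $\mathcal G$ holds. For a large enough constant $J$, the function
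$$\Phi=\frac1{\hat f}\sum_{j=0}^J\Big(1-\frac f{\hat f}\Big)^j=\sum_{j=0}^J\hat c_jf^j$$
satisfies $|f\Phi-1|\le\lambda^{-2}$ on $C$. The coefficient functions $\hat c_j$ are known, and $\|\hat c_j\|_{(\beta)},\|\Phi\|_{(\beta)}\lesssim1$.

**One-sided kernels.** A kernel $D$ acts by $Du(z)=\int u(z+z')D(dz')$. Fix smooth functions $k$ on $\mathbb R$ and $\tilde k$ on $\mathbb R^m$ with integral one and vanishing moments of orders $1,\dots,\lceil\beta\rceil$. We take $k$ supported in $[-2c_1,-c_1]$ and $\tilde k$ supported in $\{|t|\le c_2\}$, where $c_1$ and $c_2/c_1$ are small. Let $k_w$ and $\tilde k_\delta$ be their mass-preserving dilates, and set
$$V_w=2k_w-k_w*k_w,\qquad H_\delta=2\tilde k_\delta-\tilde k_\delta*\tilde k_\delta,\qquad P_s=H_s\otimes V_s .$$
Since $g_C$ is $2R$-Lipschitz, the support of $P_s$, $s\le r_0$, translated to any point of
$$C^*=C\cap\{|x|\le1/4,\ y\ge1/4\},$$
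is contained in $C$.

**Estimating $\Phi$.** Let $s_l=2^{-l}r_0$ for $0\le l\le l_*$, where $l_*\sim\log\lambda$ and $s_{l_*}^\beta\le\lambda^{-2}$. Put $\Delta_0=P_{s_0}$ and $\Delta_l=P_{s_l}-P_{s_{l-1}}$. On $C^*$, the statistic
$$\hat f^{(i)}_l(z)=\nu^{-1}\sum_{X\in\mathcal N_i}\Delta_l(X-z)$$
is unbiased for $f_l=\Delta_lf$. For a tuple $\mathbf l=(l_1,\dots,l_j)$ let $|\mathbf l|'=\sum_il_i-\max_il_i$. For $q\in[r,r_0]$ define
$$\hat\Phi_q=\hat c_0+\sum_{j=1}^J\hat c_j\sum_{\mathbf l:\ 2^{|\mathbf l|'}\le r_0/q}\ \prod_{i=1}^j\hat f^{(i)}_{l_i}.$$

**4.2 Lemma.** *On $C^*$ we have $\mathbb E\hat\Phi_q=\Phi-\mathcal E_q+O(\lambda^{-2})$, where the function $\mathcal E_q$ is defined on $\mathbb R^d$ and*
$$\|\mathcal E_q\|_\infty\preceq r^{\beta-\alpha}q^{2\alpha},\qquad \|\mathcal E_q\|_{(\alpha)}\preceq r^{\beta-\alpha}q^{\alpha}.$$
*For $\psi$ supported in $C^*$, we have $\operatorname{Var}\int\psi\hat\Phi_q\preceq\lambda^{-1}(r_0/q)^d\|\psi\|_2^2$.*

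*Proof.* There are $\preceq1$ tuples, so we may treat them one at a time. Without the restriction on $\mathbf l$, the expectation would be $\Phi+O(\lambda^{-2})$. Let $\mathcal E_q$ be the sum of the omitted terms $\hat c_j\prod f_{l_i}$. We have $\|f_0\|_{(\alpha)}\lesssim1$. For $l\ge1$, the vanishing moments give $\|f_l\|_\infty\lesssim s_l^\beta$ and $\|f_l\|_{(\alpha)}\lesssim s_l^{\beta-\alpha}$.

An omitted tuple has $n\ge2$ nonzero entries, say $l_1\ge\dots\ge l_n$, and $s_{l_2}\cdots s_{l_n}<r_0^{n-2}q$. It follows that $s_{l_1}\cdots s_{l_n}\le q^2$: for $n=2$ use $s_{l_1}\le s_{l_2}$, and for $n\ge3$ use $r_0^2\le q$. So the term has sup-norm $\lesssim q^{2\beta}$. Its $\alpha$-Hölder norm is $\lesssim s_{l_1}^{\beta-\alpha}q^\beta$. Both bounds follow, since $q,s_{l_1}\le r_0$ and $r_0^2\le r$.

The factors of a retained product are independent and have bounded means. Their covariances at $z,z'$ are $\lesssim(\nu s_{l_i}^d)^{-1}\mathbf 1(|z-z'|\le cs_{l_i})$ in absolute value. The covariance of the product is therefore bounded by a multiple of
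$$\sum_{\emptyset\ne I\subseteq\{1,\dots,j\}}\ \prod_{i\in I}(\nu s_{l_i}^d)^{-1}\ \mathbf 1\big(|z-z'|\le c\min_{i\in I}s_{l_i}\big).$$
Integration over $z'$ cancels the finest scale. As $\nu r_0^d\ge1$, the integral is $\lesssim\nu^{-1}2^{d|\mathbf l|'}\le\nu^{-1}(r_0/q)^d$. Schur's test gives the variance bound. ∎

**Flat kernels.** Consider a cell $S$ with $\ell\ge r$. Let $\tau$ be the largest of $1/2,1/4,\dots$ with $\tau\le e/\ell$. By Lemma 2.2(a), $\tau\sim e/\ell\gtrsim\sqrt h$. The *shapes* of $S$ are the pairs
$$(\delta,w)\in\{\ell,\ell/2,\ell/4,\dots\}^2\quad\text{with}\quad\tau\delta\le w\le\delta .$$
In the sheared coordinates $(x,y-p\cdot x)$ define $D_{\delta,w}=H\otimes V$, where
$$H=\begin{cases}H_\delta&\text{if }\delta=\ell\text{ or }w=\tau\delta,\\ H_\delta-H_{2\delta}&\text{otherwise,}\end{cases}\qquad V=\begin{cases}V_w&\text{if }w=\delta,\\ V_w-V_{2w}&\text{otherwise.}\end{cases}$$
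For fixed $w<\ell$, the sum over $\delta$ equals
$$(H_w-H_{2w})\otimes V_w+H_{2w}\otimes(V_w-V_{2w})=H_w\otimes V_w-H_{2w}\otimes V_{2w}.$$
By telescoping,
$$\sum_{(\delta,w)}D_{\delta,w}\Phi=\Phi.\tag{4.1}$$

The kernel $D_{\delta,w}$ is bounded by $c/(\delta^mw)$. In the sheared coordinates it is supported in $\{|t|\le4c_2\delta\}\times[-8c_1w,-c_1w]$. Since $w\gtrsim e\delta/\ell$, Lemma 2.2(c) shows that this support, translated to any point of $C\cap\operatorname{supp}\chi_S$, lies in $C^*$.

The next lemma, proved in the Appendix, expresses that a convex boundary has two derivatives on average.

**4.3 Lemma.** *Let $\ell\ge r$, let $K\in\mathbf C$ satisfy $\check C\subseteq K\subseteq C$, and put $\Gamma=\tau^2\delta^2/\min(w,e)$. For bounded $u$ on $\mathbb R^d$,*
$$\Big|\int_K\chi_Sf\,D_{\delta,w}u\Big|\lesssim\ell^m(\Gamma+e\delta^\alpha)\|u\|_\infty .$$
*If $(\delta,w)\ne(\ell,\ell)$ and $\gamma\in\{\alpha,\beta\}$, then $\|u\|_\infty$ may be replaced by $w^\gamma\|u\|_{(\gamma)}$, and also $\|D_{\delta,w}u\|_\infty\lesssim w^\gamma\|u\|_{(\gamma)}$.*

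**The estimator.** A cell with $\ell<r$ is given the single shape $(r,r)$, with kernel $D_{r,r}=P_r$. A shape is *kept* if $\delta^mw\ge r^d$, and *dropped* otherwise. For a kept shape put
$$A=\delta^mw/v,\qquad q=r\max(1,A^{-1/d})\in[r,r_0].$$
Define
$$\hat W=\sum_{\text{charts}}\ \sum_S\chi_S\sum_{(\delta,w)\text{ kept}}D_{\delta,w}\hat\Phi_q .$$
Let $\hat C$ and $\mathcal V$ be as in Lemma 3.1, with seed $\check C$ and process $\mathcal N'$. Our estimator is
$$\hat\vartheta=|\hat C|+\frac1{\lambda'}\sum_{X\in\mathcal V}\hat W(X),$$
truncated to the interval $[0,|RB|]$.

**4.4 Proposition.** *Put $\bar W=\mathbb E\hat W$ and*
$$\mathcal B=r^{2+\beta}+(hr/r_0)^{1+\beta}+hr^{\alpha+\beta}+v^{\rho_2}.$$

(a) *On $C\setminus\check C$ we have $|f\bar W-1|\preceq r^\alpha$ and $\operatorname{Var}\hat W\preceq(\lambda r^d)^{-1}$.*

(b) *For Borel sets $F\subseteq C\setminus\check C$ we have $\operatorname{Var}\int_Ff\hat W\preceq\lambda^{-1}(r_0/r)^d|F|$. If $r=r_0$ and $F$ lies within distance $t$ of $\partial C$, this variance is $\preceq\lambda^{-1}|F|\,t/h$.*

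(c) *For every $K\in\mathbf C$ with $\check C\subseteq K\subseteq C$, we have $\big|\int_{C\setminus K}(f\bar W-1)\big|\preceq\mathcal B$.*

*Proof.* There are $\preceq1$ classes $(e,\ell)$ of cells and $\preceq1$ kept shapes. For each $w$, a cell has $\lesssim\log\lambda$ shapes. Dropped shapes have $w<r$. Kept shapes satisfy
$$w\gtrsim hA^{1/d},\tag{4.2}$$
because $w\gtrsim\sqrt h\,\delta$ gives $w^d\gtrsim h^{m/2}Av=Ah^d$.

(a) By (4.1) and Lemma 4.3, the kept kernels of a cell reproduce $\Phi$ up to an error $\preceq r^\beta$. The same is true of $P_r$. Also $\|\mathcal E_q\|_\infty\preceq r^\beta$, since $q^2\le r$. This proves the first claim. By Lemma 4.2, each kept shape contributes a variance $\preceq\lambda^{-1}(r_0/q)^d/(Av)\le(\lambda r^d)^{-1}$.

(b) Fix a chart, a class and a kept shape. Their contribution to $\int_Ff\hat W$ is $\int\psi\hat\Phi_q$ with
$$\psi(z')=\sum_S\int_Ff(z)\chi_S(z)D_{\delta,w}(z'-z)\,dz .$$
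Clearly $\|\psi\|_1\lesssim|F|$. Moreover $\|\psi\|_\infty\lesssim1$. Indeed, for $\ell\ge r$ only boundedly many cells of the class contribute at $z'$, and for $\ell<r$ the kernel does not depend on the cell. Lemma 4.2 gives the first bound.

In the second situation, the vertical sections of $F$ in the chart have length $\lesssim t$, by (2.1). Hence $\|\psi\|_\infty\lesssim t/w$. Now $A\ge1$, so $w\gtrsim h$ by (4.2).

(c) Up to an error $\preceq\lambda^{-2}$, the integral is a sum over charts and classes. Fix one class and write $a=a(e,\ell)$. If $\ell<r$, its cells meeting $C$ have total volume $\lesssim ae\lesssim r^2$. By the proof of (a), they contribute $\preceq r^{2+\beta}$.

Let $\ell\ge r$. By (4.1) we must bound
$$\sum_S\int_{C\setminus K}\chi_Sf\Big(\sum_{\text{dropped}}D_{\delta,w}\Phi+\sum_{\text{kept}}D_{\delta,w}\mathcal E_q\Big).$$
Apply Lemma 4.3 to both $C$ and $K$, and sum over the cells. As $ae\lesssim h$, the factor $\ell^m(\Gamma+e\delta^\alpha)$ sums to $\lesssim\Theta+h\delta^\alpha$, where $\Theta=a\Gamma$. Lemma 2.2(d) and $\tau\delta\le\min(w,e)$ give
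$$\Theta\lesssim\delta^2\max(1,e/w),\qquad \Theta\lesssim(h/e)^{d+1}\min(w,e)\le\min(w,h).\tag{4.3}$$
A weighted geometric mean of the two bounds eliminates $e$:
$$\Theta\lesssim w\,(\delta^2h/w^2)^\theta\qquad\text{if }w\le e\text{ and }0\le\theta\le\tfrac{d+1}{d+2}.\tag{4.4}$$
We shall also use $\delta w\le(\delta^mw)^{2/d}$, which holds because $w\le\delta$.

*Dropped shapes.* Each contributes $\lesssim(\Theta+h\delta^\alpha)w^\beta$. Those with $w^\beta\le\lambda^{-2}$ contribute $\preceq\lambda^{-2}$ in total, and there are $\preceq1$ others. Since $\delta w\le r^2$ and $w\le r$, we have $h\delta^\alpha w^\beta\le hr^{\alpha+\beta}$.

Put $w_0=hr/r_0\le h$. For $w\le w_0$, (4.3) gives $\Theta w^\beta\lesssim w_0^{1+\beta}$. For $w_0\le w\le r$ we use $\delta\le\bar\delta=(r^d/w)^{1/m}$. With $\theta=(d+1)/(d+2)$, the bounds (4.3) and (4.4) yield
$$\Theta w^\beta\lesssim\bar\delta^2w^\beta+w^{1+\beta}(\bar\delta^2h/w^2)^\theta .$$
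Both terms are multiples of powers of $w$, so it suffices to check the endpoints. At $w=w_0$ we have $\bar\delta^2=w_0^2/h$, and both terms are at most $w_0^{1+\beta}$. At $w=r$ we have $\bar\delta=r$, and both are at most $\max(r,h^\theta)^{2+\beta}$. Finally,
$$h^{\theta(2+\beta)}=v^{2(2+\beta)/(d+2)}\le v^{\rho_2},$$
because $(d+2)^2\le(d+1)(d+2\beta+4)$.

*Kept shapes.* Each contributes $\preceq(\Theta+h\delta^\alpha)r^{\beta-\alpha}q^{2\alpha}$. Unless the shape is $(\ell,\ell)$, one factor $q^\alpha$ may be replaced by $w^\alpha$. We show that the contribution is $\preceq hr^{\alpha+\beta}$. For $A\ge1$ this is immediate from $q=r$ and $\Theta\lesssim h$.

Let $A<1$, so that $q=rA^{-1/d}$. Then $\delta wq\le A^{1/d}r_0^2r\le r^2$. For the shape $(\ell,\ell)$ we have $\delta q=r_0r$, and so $\delta q^2\le r^2$. This settles the term with $h\delta^\alpha$. For the other term we claim
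$$\Theta\lesssim A^{2/d}h\max(1,h/w).$$
If $w\le e$, this is (4.4) with $\theta=m/d$. If $w>e$, then $w>h$, and (4.3) gives $\Theta\lesssim\delta^{2m/d}h^{1/d}\le A^{2/d}h$.

For $w\ge h$, which includes the shape $(\ell,\ell)$, we conclude that $\Theta r^{\beta-\alpha}q^{2\alpha}\lesssim hr^{\alpha+\beta}$. For $w<h$, (4.2) gives
$$\Theta r^{\beta-\alpha}q^\alpha w^\alpha\lesssim A^{(2-\alpha)/d}h^2w^{\alpha-1}r^\beta\lesssim A^{1/d}h^{1+\alpha}r^\beta\le hr^{\alpha+\beta}.\qquad∎$$

We now return to unconditional expectations. Before truncation, the error of the estimator is
$$\hat\vartheta-|C|=M+\int_{C\setminus\hat C}f(\hat W-\bar W)+\int_{C\setminus\hat C}(f\bar W-1),\tag{4.5}$$
where $M$ is the variable of Lemma 3.1 for $W=\hat W$. Given $\mathcal N_0$, the weight $\hat W$ is independent of $\mathcal N'$. On $\mathcal G$, the three terms are therefore controlled by parts (a), (b) and (c) of Proposition 4.4, respectively. Truncation cannot increase the error, and it limits the contribution of $\mathcal G^c$ to the mean squared error to $O(\lambda^{-10})$.

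**4.5 Theorem.** *Let $\beta>\beta^*$. Choose $v=\lambda^{-1+\varepsilon}$ with $\varepsilon=\varepsilon(d,\beta)>0$ small enough, and $r=r_0$. Then, uniformly over $C\in\mathbf C$ and $f\in\mathbf F$,*
$$\mathbb E\big[(\hat\vartheta-|C|)^2\big]\le\operatorname{Var}(\hat\vartheta_{oracle})+o\big(\lambda^{-(d+3)/(d+1)}\big).$$

*Proof.* For $r=r_0$, the term $hr^{\alpha+\beta}$ is at most $h^{1+\beta}$ if $\beta\le1$, and at most $r_0^{2+\beta}$ otherwise. Hence
$$\mathcal B\lesssim v^{(2+\beta)/d}+v^{2(1+\beta)/(d+1)}+v^{\rho_2}.$$
All three exponents exceed $\rho_0$ because $\beta>\beta^*$. For small $\varepsilon$, the last term of (4.5) is thus $o(\lambda^{-\rho_0})$ on $\mathcal G$.

By Lemma 2.1, outside an event of probability $\lambda^{-10}$,
$$C\setminus\hat C\subseteq C\setminus\operatorname{conv}\mathcal N'\subseteq F_0=C(c\lambda^{-1}\log\lambda),\qquad |F_0|\lesssim(\lambda^{-1}\log\lambda)^{2/(d+1)}.$$
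Split $C\setminus\hat C$ at distance $t=\lambda^{(\varepsilon-2)/(d+1)}$ from $\partial C$. By Proposition 4.4(b) and Lemma 2.1(a), the middle term of (4.5) has, on $\mathcal G$, second moment
$$\preceq\lambda^{-1}\big(|F_0|\,t/h+\lambda^{-2}t^{-d}\big)\preceq\lambda^{-2\rho_0-\varepsilon/(d+1)}.$$

Lemma 3.1 and Proposition 4.4(a) give
$$\mathbb E[M^2\mathbf 1_{\mathcal G}]\le\frac{1+O(1/\log\lambda)}{\lambda}\ \mathbb E\int_{C\setminus\operatorname{conv}\mathcal N'}\frac1f .$$
By Carathéodory's theorem, a point of $\operatorname{conv}\mathcal N$ lies in the hull of $d+1$ observations. So a fixed point belongs to $\operatorname{conv}\mathcal N\setminus\operatorname{conv}\mathcal N'$ with probability at most $(d+1)(1-\lambda'/\lambda)\lesssim1/\log\lambda$. The right-hand side therefore exceeds the variance in (3.1) by $\lesssim|F_0|/(\lambda\log\lambda)+\lambda^{-10}=o(\lambda^{-2\rho_0})$. The triangle inequality in $L^2$ completes the proof. ∎

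Below the threshold we take $r$ smaller than the typical distance between observations. Put
$$\rho_3=\frac{2d+4\beta(d+2)}{(d+1)(d+4\beta)},\qquad \rho'=\begin{cases}\rho,&\beta\ge1,\\ \min(\rho,\rho_3),&\beta<1.\end{cases}$$

**4.6 Theorem.** *Let $\beta>0$, $v=\lambda^{-1}\log^3\lambda$ and $r=r_0v^{2(\rho_0-\rho')/d}$. Then, uniformly over $\mathbf C$ and $\mathbf F$,*
$$\mathbb E\big[(\hat\vartheta-|C|)^2\big]^{1/2}\preceq\lambda^{-\rho'}.$$

*Proof.* We have $2/(d+1)\le\rho'\le\rho_0$, which is equivalent to $h\le r\le r_0$. On $\mathcal G$ we have $|C\setminus\check C|\lesssim h$. By (4.5), the root mean squared error is
$$\preceq(hv)^{1/2}(r_0/r)^{d/2}+\mathcal B=v^{\rho'}+\mathcal B .$$
Substituting $r$, the inequalities
$$(hr/r_0)^{1+\beta}\le v^{\rho'},\qquad r^{2+\beta}\le v^{\rho'},\qquad hr^{2\beta}\le v^{\rho'}$$
are equivalent to $\rho'\le\rho_1$, $\rho'\le\rho_2$ and $\rho'\le\rho_3$, respectively. The third is not needed for $\beta\ge1$, where $hr^{\alpha+\beta}\le r^{2+\beta}$. Thus $\mathcal B\lesssim v^{\rho'}$. ∎

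## 5 Lower bounds and the minimax rate

The exponents $\rho_1$ and $\rho_2$ have different causes. For $\rho_1$, an outward shift of the boundary is concealed by removing the same mass from a thin layer just below it. For $\rho_2$, ripples in the boundary are correlated with ripples in the density. In both cases the perturbation is much thinner than the layer missed by the convex hull. To obtain the sharp bounds, we hide it behind a coarser random displacement of the boundary.

**5.1 Theorem.** *For all $d\ge2$ and $\beta>0$ we have $\mathcal R_\lambda\gtrsim\lambda^{-\rho}$.*

*Proof.* Let now $h=\lambda^{-2/(d+1)}$. The body
$$\{(x,y):\ |x|\le1,\ -1\le y\le2-|x|^2+g(x)\}$$
belongs to $\mathbf C$ if $g$ is supported in $\{|x|\le1/2\}$ and has small derivatives up to order two. We replace $y$ by $y-2+|x|^2$. This preserves volumes and changes the Hölder norms of our perturbations by a bounded factor.

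Choose $N\sim h^{-m/2}=\lambda h$ disjoint cubes of side $\sqrt h$ in $\{|x|\le1/2\}$, called blocks. We perturb $(g,f)$ independently over the blocks. Rescale one block by $\sqrt h$ horizontally and by $h$ vertically. It becomes $Q_0=[-\frac12,\frac12]^m$, and the intensity becomes $f\,\mathbf 1(y\le g(x))$. The block changes the volume of the body by $\lambda^{-1}\int g$.

Fix a smooth $\varphi$ with values in $[0,1]$, supported in the interior of $Q_0$ and equal to one on $\frac12Q_0$. Put $\chi(x)=\varphi(2x)$, and let $\kappa>0$ be a small constant.

*Step 1: the exponent $\rho_0$.* Take $f=1$, and let $g$ be $0$ or $\kappa\varphi$ with equal probability. With probability at least $1/2$ the bump contains no point, and the posterior odds are then a fixed positive constant. The blocks are independent under the posterior. So the Bayes risk for squared loss is $\gtrsim N/\lambda^2\sim\lambda^{-2\rho_0}$.

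*Step 2: a reduction.* Suppose we have two priors on a block under which $g$ is uniformly bounded and the means of $\int g$ differ by $\sim\varepsilon$. Let $\mathsf H^2=\int(\sqrt{p_0}-\sqrt{p_1})^2$, where $p_0,p_1$ are the two marginal densities of the observations in the block. We claim that
$$N\mathsf H^2\le1/4\ \text{ and }\ N\varepsilon^2\to\infty\qquad\text{imply}\qquad\mathcal R_\lambda\gtrsim h\varepsilon.\tag{5.1}$$
Indeed, under the two product priors the laws of the data have total variation distance at most $1/2$. The mean volumes differ by $\sim N\varepsilon/\lambda\sim h\varepsilon$, while the standard deviations are $O(\sqrt N/\lambda)=o(h\varepsilon)$. An estimator with error $o(h\varepsilon)$ would give a consistent test between the priors, which is impossible. This is the method of two fuzzy hypotheses, see Tsybakov (2009).

*Step 3: the exponent $\rho_1$, for $\beta<(d-1)/4$.* Let $t>0$ be small and put $\varepsilon=\kappa t(th)^\beta$. Let $U=(U_0,U')$ be uniform on $[-1/d,1/d]^d$, and set $g_U(x)=\kappa\varphi(x)(U_0+U'\cdot x)$. In this step, $k$ is a smooth function supported in $[-2,-1]$, with integral one and vanishing moments of orders $1,\dots,d$.

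Both priors give probability $1/2$ to the *raised* state $g=2\kappa\varphi$, $f=1$. Otherwise the first prior takes $g=g_U$ and $f=1$, and the second takes
$$g=g_U+\varepsilon\chi,\qquad f(x,y)=1-\int_0^{\varepsilon\chi(x)}k_t\big(y-g_U(x)-s\big)\,ds .$$
In the original coordinates, the derivatives of order $j$ of $f-1$ are $\lesssim\kappa(th)^{\beta-j}$. So both priors are admissible for small $\kappa$. The means of $\int g$ differ by $\sim\varepsilon$.

Given $U=u$, the two intensities differ by $\Psi_x(y-g_u(x))$, where
$$\Psi_x=\mathbf 1_{[0,\varepsilon\chi(x)]}-\mathbf 1_{[0,\varepsilon\chi(x)]}*k_t,\qquad |\widehat{\Psi_x}(s)|\lesssim\varepsilon\min(1,t|s|)^{d+1}.$$
In particular, they have the same total mass.

Only the region $\{x\in Q_0,\ -1\le y\le2\kappa\varphi(x)\}$ carries information, and its volume is bounded. With respect to the law $\mathbb P_*$ of the raised state, the marginal densities are
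$$p_i(z_1,\dots,z_n)=\frac12+\frac12\int\pi(u)\prod_{j=1}^nF^i_{z_j}(u)\,du,\qquad i=0,1 .$$
Here $F_z^i(u)$ is the intensity at $z$. The function $\pi$ is the density of $U$ times the exponential of a bounded affine function, and it is the same for both priors. Each $F_z^i$ is a bounded function of bounded variation of a linear form in $u$.

Exchanging the factors one at a time, we write $p_1-p_0$ as a sum of $n$ terms
$$T(z_j)=\int G(u)\,\Psi_{x_j}(y_j-g_u(x_j))\,du .$$
The function $G$ does not depend on $z_j$, and its sup-norm and total variation are at most $c^n$. Hence $\|G(\cdot+a)-G\|_2^2\lesssim c^{2n}|a|$. Averaging over $|a|\le1/s$ gives
$$\int_{|\omega|\ge s}|\hat G(\omega)|^2d\omega\lesssim c^{2n}/s,\qquad s>0 .$$
On the support of $\chi$ we have $g_u(x)=\kappa u\cdot(1,x)$, so $T$ is a filtered Radon transform of $G$. Apply Plancherel's identity in $y$ and substitute $\omega=\kappa s(1,x)$. This gives
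$$\begin{aligned}\int T^2&\lesssim\int_{Q_0}\!\int|\widehat{\Psi_x}(s)|^2\,|\hat G(\kappa s(1,x))|^2\,ds\,dx\\&\lesssim\varepsilon^2\int\frac{\min(1,t|\omega|)^{2d+2}}{|\omega|^{d-1}}\,|\hat G(\omega)|^2d\omega\ \lesssim\ c^{2n}\varepsilon^2t^d,\end{aligned}$$
where the last step sums over dyadic shells. Now integrate over the other points and sum over $n$ against the Poisson weights. Since $p_0\ge1/2$, we obtain
$$\mathsf H^2\le2\,\mathbb E_*(p_1-p_0)^2\lesssim\varepsilon^2t^d .$$

Choose $t$ so that $N\varepsilon^2t^d$ is a small constant. This means $th\sim\lambda^{-3/(d+2\beta+2)}$. As $\beta<(d-1)/4$, we have $t\to0$, and hence $N\varepsilon^2\to\infty$. By (5.1), $\mathcal R_\lambda\gtrsim(th)^{1+\beta}\sim\lambda^{-\rho_1}$.

*Step 4: the exponent $\rho_2$, for $\beta<(d^2-d-4)/(2d+2)$.* Let $h\le\delta\le\lambda^{-1/d}$, and put
$$s=\delta/\sqrt h,\qquad D=\delta/h,\qquad A=s^mD=\lambda\delta^d\le1,\qquad b=\kappa\delta^\beta .$$
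Pack $\frac12Q_0$ with $\sim s^{-m}$ cubes $Q_i$ of side $s$. Let $\varphi_i,\chi_i$ be the copies of $\varphi,\chi$ rescaled to $Q_i$. Put $\psi_i(x,y)=\varphi_i(x)\eta(y/D)$, where $\eta$ is a smooth cutoff equal to one on $[-1,1]$ and supported in $[-2,2]$. Let $\xi_i$ be independent signs with $\mathbb P(\xi_i=1)=(1-b)/2$.

Both priors take $f=1+b\sum_i\xi_i\psi_i$. Independently of the signs, with probability $1/2$ the boundary is raised to $g=2\kappa\varphi$. Otherwise
$$g=\kappa U\varphi\pm\kappa s^2\sum_i\xi_i\chi_i,$$
where $U$ is uniform on $[0,1]$ and the sign $\pm$ distinguishes the two priors. Both are admissible for small $\kappa$. As $\mathbb E\xi_i=-b$, the means of $\int g$ differ by $\sim\varepsilon$ with $\varepsilon=bs^2$.

Condition on the unraised state with $U=u$. The lens $\{|y-\kappa u|<\kappa s^2\chi_i(x)\}$ has volume $\mu\sim s^{m+2}\le A$. It belongs to the body exactly when $\pm\xi_i=1$. Let $n_i$, $n_i'$ and $k_i$ count the points in $Q_i\times[-2D,2D]$, in $Q_i\times[-1,1]$ and in the lens. Define
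$$T(\xi)=\exp\Big(-b\xi\int\psi_i\Big)\prod_X\big(1+b\xi\psi_i(X)\big),$$
with the integral and the product taken over $\{y\le\kappa u-\kappa s^2\chi_i(x)\}$. Then $|\log(T(1)/T(-1))|\lesssim b(n_i-k_i+A)$.

Let $\Lambda_i^\pm$ be the likelihood of the column over $Q_i$, averaged over $\xi_i$. Up to a common factor, for $k_i\ge1$,
$$\Lambda_i^\pm=\tfrac{1-b^2}2\,T(\pm1)\,(1\pm b)^{k_i-1}\exp\big(-(1\pm b)\mu\big),$$
while for $k_i=0$,
$$\Lambda_i^\pm=\tfrac{1-b}2T(1)+\tfrac{1+b}2T(-1)-\tfrac{1-b^2}2\,T(\pm1)\int_0^\mu\exp\big(-(1\pm b)t\big)\,dt .$$
Thus $|\log(\Lambda_i^+/\Lambda_i^-)|$ is $\lesssim b(n_i-1+A)$ in the first case and $\lesssim b\mu(n_i+A)$ in the second. The columns are independent given $u$. Hence the conditional likelihoods of the block satisfy $|\Lambda^+-\Lambda^-|\le(\Lambda^++\Lambda^-)Z$ with
$$Z=cb\sum_i\big[\mu(n_i+A)+\mathbf 1(k_i\ge1)(n_i-1+A)\big].$$
In the raised state the two laws coincide, and we put $Z=0$.

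Let $\bar{\mathbb E}$ refer to the equal mixture of the two priors. Integrating over the state and $u$ gives $|p_1-p_0|/(p_1+p_0)\le\bar{\mathbb E}[Z\mid\text{data}]$. By Jensen's inequality,
$$\mathsf H^2\le2\,\bar{\mathbb E}\Big[\bar{\mathbb E}\big[Z\mid\text{data},(\xi_i),\pm\big]^2\Big].$$
Given all signs, the likelihood at any $u$ is at most a constant times that of the raised state. So the posterior measure of $U$ on the unraised state has a bounded density. A given point can lie in a lens only if $|y|\le1$, and only for $u$ in an interval of length $2s^2$. Therefore
$$\bar{\mathbb E}\big[Z\mid\text{data},(\xi_i),\pm\big]\lesssim bs^2\sum_iY_i,\qquad Y_i=s^m(n_i+A)+n_i'(n_i-1+A).$$
The $Y_i$ increase when points are added, so we may dominate the data by a PPP of intensity $2$. For that process they are independent, with $\mathbb EY_i\lesssim s^mA$ and $\mathbb EY_i^2\lesssim s^mA$. This proves $\mathsf H^2\lesssim\varepsilon^2A$.

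Choose $\delta$ so that $N\varepsilon^2A$ is a small constant. This means $\delta^{d+2\beta+4}\sim h/\lambda^2$. Then $\delta/h\to\infty$, and the condition on $\beta$ gives $A\to0$, so that $N\varepsilon^2\to\infty$. By (5.1), $\mathcal R_\lambda\gtrsim\delta^{2+\beta}\sim\lambda^{-\rho_2}$.

Outside the ranges of Steps 3 and 4, the corresponding exponent is at least $\rho_0$, and Step 1 suffices. ∎

**5.2 Theorem.** *Let $d\ge2$.*

(a) *If $\beta>\beta^*$, then $\mathcal R_\lambda\sim\lambda^{-\rho_0}$. If $\beta<\beta^*$, then $\lambda^{\rho_0}\mathcal R_\lambda$ grows at least like a positive power of $\lambda$.*

(b) *If $\beta\ge\beta_-$, and in particular if $\beta\ge1$, then*
$$\lambda^{-\rho}\lesssim\mathcal R_\lambda\lesssim\lambda^{-\rho}(\log\lambda)^c .$$

*Proof.* Part (a) follows from (3.1) and Theorems 4.5 and 5.1. For (b), by Theorems 4.6 and 5.1 it suffices to show that $\rho_3\ge\rho_1$ for $\beta_-\le\beta<1$. After clearing denominators, this inequality reads
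$$(d+1)(d+4)\beta-(d-1)(d+4\beta^2)\ge0 .$$
The left-hand side is concave in $\beta$, negative at $0$ and positive at $1$. So it is nonnegative on $[\beta_-,1]$. ∎

Some restriction on $\beta$ in part (b) is necessary, although we do not claim that $\beta_-$ is the best one. We show this by matching moments, as Wu and Yang (2019) do for the size of a discrete support.

**5.3 Proposition.** *For every integer $k\ge1$ with $k\beta<(d-1)/4$, and with a constant depending also on $k$,*
$$\mathcal R_\lambda\gtrsim\lambda^{-2(k+1)(1+k\beta)/(k(d+1)+2)}.$$

*Proof.* We use the bodies and cutoffs of the previous proof, without rescaling, on $\sim\delta^{-m}$ cubes of side $\delta$. On each cube, centred at the origin, put
$$g=\kappa\delta^2\xi\,\chi(x/\delta),\qquad f=1+bi\,\varphi(x/\delta)\eta(y/\delta^2),\qquad b=\kappa\delta^{2\beta}/k,$$
with $\xi\in\{0,1\}$ and $i\in\{0,\dots,k\}$. For a small $c>0$ consider the priors
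$$\pi_\pm(\xi,i)=\frac1{2(k+1)}\pm c\,(2\xi-1)\binom ki\frac{(-1)^i}{1+bi}.$$
The means of $\xi$ differ by $\sim b^k$.

A product of at most $k$ values of the intensity has the same mean under both priors. Indeed, either it does not depend on $\xi$, or it is $\xi(1+bi)$ times a polynomial in $i$ of degree less than $k$.

Take the state $(1,0)$ as reference law $\mathbb P_*$, and write the intensities on its support as $\lambda(1+\Upsilon)$. Two likelihood ratios have inner product $\exp(\lambda\int\Upsilon\Upsilon')$ in $L^2(\mathbb P_*)$. Both priors give the reference state mass $\gtrsim1$. For $\lambda\delta^{d+1}\le1$, it follows that
$$\mathsf H^2\lesssim\sum_{j>k}\frac{\lambda^j}{j!}\Big\|\int\Upsilon^{\otimes j}\,d(\pi_+-\pi_-)\Big\|_2^2\lesssim(\lambda\delta^{d+1})^{k+1}.$$
Choose $\delta$ so that $\delta^{-m}(\lambda\delta^{d+1})^{k+1}$ is a small constant. The mean volumes differ by $\sim\delta^{2+2k\beta}$. This dominates their standard deviation $O(\delta^{2+m/2})$, and the argument of Step 2 applies. ∎

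Letting $\beta\to0$ and then $k\to\infty$, the exponent in Proposition 5.3 tends to $2/(d+1)$, as does the exponent $\rho'$ in Theorem 4.6. So the polynomial gain over the plain convex hull is positive for every $\beta>0$ and disappears in the limit. The exact exponent for $\beta<\beta_-$ remains open.

## 6 Appendix

### 6.1 Proof of Lemma 2.2

(a) Since $\check g$ is Lipschitz and $e\le2R$, all cubes of side at most $ce$ are $e$-flat. Hence the maximal ones cover $\{|x|\le1/8\}$ and have $\ell\gtrsim e$. Also $|p|\lesssim1+e/\ell\lesssim1$.

(b) Let $Q,Q'$ belong to cells of levels $e\le e'$, and suppose that $2Q$ meets $2Q'$. Then $\ell'\ge\ell/2$. Otherwise the parent $Q''$ of $Q'$ would satisfy $9Q''\subseteq9Q$ and would be $e'$-flat, contradicting maximality. In particular, the cubes $2Q$ of one level have bounded overlap.

On a cell of level $e$, the height $y-\check g(x)+h$ lies in $[e/4,11e/4]$. So cells that meet have comparable levels, and each point lies in boundedly many cells.

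Let $b_S$ be a standard smooth cutoff in cell coordinates, with values in $[0,1]$ and supported in $S$. We take $b_S=1$ where $x\in Q$ and $3e/4\le y-\sigma_Q(x)+h\le9e/4$. Each point of $C\setminus\check C$ in the chart has height in $[e,2e]$ for some level $e$, so some $b_S$ equals one there. Order the cells by nonincreasing level and put
$$\chi_S=\zeta\,b_S\prod_{S'\text{ before }S}(1-b_{S'}).$$
The statements about $\sum_S\chi_S$ follow by telescoping. An earlier cell $S'$ that meets $S$ has $e'\sim e$ and $\ell'\ge\ell/2$. It also has $|p'-p|\lesssim e/\ell$, because both affine functions are within $O(e)$ of $\check g$ on a common cube of side $\ell$. So $b_{S'}$ has bounded derivatives in the coordinates of $S$, and the same follows for $\chi_S$.

(c) The concave function $g_C-\sigma_Q$ is at least $-e/4$ on $9Q$. At $x$ it is at least $y-\sigma_Q(x)$, a number not exceeding $5e/2$. Interpolate between $x$ and $x+\ell t/|t|$.

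(d) We have $a(e,\ell)\lesssim1$, so for the first bound we may assume $2\ell\le c_0\sqrt e$. The parent $Q''$ of $Q$ then fails the approximation condition. Let $O$ be the ball circumscribed about $9Q''$. The supremum of $|u|$ over $O$, for a concave function $u$, is $\lesssim$ the average of $|u|$ over $2O$; see Evans and Gariepy (1992, Section 6.3). Together with Poincaré's inequality this gives
$$e\lesssim\inf_{\sigma\text{ affine}}\ell^{-m}\int_{2O}|\check g-\sigma|\lesssim\ell^{2-m}|\nabla^2\check g|(2O).$$
The balls $2O$ have bounded overlap, and $\nabla^2\check g$ has bounded mass. Hence there are $\lesssim\ell^{2-m}/e$ such cubes.

For the second bound we may assume $e\ge8h$. Let $(x_0,y_0)\in S\cap C$, so that $y_0\ge\sigma_Q(x_0)+3e/8$. By (c), we have $g_C-\check g\ge e/16$ on a ball of radius $c\ell$ about $x_0$, contained in $2Q$. Consider the points over this ball with $\check g<y\le\check g+e/32$. They lie in $C\setminus\check C\subseteq C(v)$, and by (2.1) their distance from $\partial C$ is $\gtrsim e$. Bounded overlap and Lemma 2.1(a) give $a(e,\ell)\,e\lesssim v^2e^{-d}=h^{d+1}e^{-d}$. ∎

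### 6.2 Proof of Lemma 4.1

The inclusion $C\setminus\check C\subseteq C(v)$ holds with probability at least $1-\lambda^{-10}$, by Lemma 2.1(b).

Take a grid of cubes of side $t=\lambda^{-1/(8d)}$ in $\mathbb R^d$. We have $\nu t^{d+2}\ge\sqrt\lambda$. By Poisson tail bounds, with probability at least $1-\lambda^{-10}$, the number $\mathcal N_0(Q)/(\nu t^d)$ is within $t$ of the average of $f$ over $Q$ for every grid cube $Q\subseteq C$.

Fix a sequence in $\mathbf F$ that is dense for uniform convergence on $RB$. Let $\hat f$ be its first element whose averages are within $2t$ of these numbers for all $Q\subseteq\check C$. If there is none, put $\hat f=1$. On the above event such an element exists, and $|\hat f-f|\lesssim t^\alpha$ on these cubes.

Since $v=o(t^d)$, no point of $C$ at distance at least $t$ from $\partial C$ lies in $C(v)$. All such points therefore belong to $\check C$. Because $(1-s)z+sB\subseteq C$ for $z\in C$ and $s\in[0,1]$, every point of $C$ is within $O(t)$ of a grid cube contained in $\check C$. Thus $\sup_C|\hat f-f|\lesssim t^\alpha$. ∎

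### 6.3 Proof of Lemma 4.3

We work in the sheared coordinates, which change Hölder norms by bounded factors. With $I$ the unit mass at zero,
$$V_w=k_w*(2I-k_w),\qquad V_w-V_{2w}=(k_w-k_{2w})*(2I-k_w-k_{2w}),$$
and likewise for $H$. In the second formula, both factors annihilate polynomials of degree at most $\lceil\beta\rceil$. Write $D_{\delta,w}=D'*D''$, where $D'=H'\otimes V'$ collects the first factors and $D''$ the second ones.

Always $\|D''u\|_\infty\lesssim\|u\|_\infty$. If $w<\delta$, the vertical kernel is a difference. If $w=\delta<\ell$, the horizontal one is. In both cases, Taylor's formula gives $\|D''u\|_\infty\lesssim w^\gamma\|u\|_{(\gamma)}$.

Put $G=\chi_S\mathbf 1_K$. The integral in the lemma equals $\int(D'*(Gf))\,D''u$. The kernel $D'$ is supported within distance $O(\delta)$ of the origin, so
$$\|D'*(Gf)-f\cdot(D'*G)\|_1\lesssim\delta^\alpha\|G\|_1\lesssim\ell^me\delta^\alpha .$$
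It remains to show that $\|D'*G\|_1\lesssim\ell^m\Gamma$. In cell coordinates, with $\delta'=\delta/\ell$ and $w'=w/e$, this reads
$$\|D'*G\|_1\lesssim\delta'^2/\min(w',1).\tag{6.1}$$

If $\delta=\ell$, then (6.1) follows from $\|G\|_1\lesssim1$. If $w=\tau\delta$, then $w'\sim\delta'$ and $V'$ has mean zero. Since $\partial_yG$ is a measure of bounded mass, the left-hand side is $\lesssim w'$, as required.

In the remaining case $H'$ annihilates affine functions. We claim that every second horizontal derivative has the form
$$\partial_i\partial_jG=\mu_1+\partial_y\mu_2,\tag{6.2}$$
with measures $\mu_1,\mu_2$ of bounded mass. Taylor's formula then gives $\|D'*G\|_1\lesssim\delta'^2(1+1/w')$, which is (6.1).

If $S\subseteq K$, then $G=\chi_S$ and the claim is clear. Otherwise $g_K-\sigma_Q\le5e/2$ at some $x_0\in\frac32Q$. Moreover $g_K-\sigma_Q\ge-e/4$ on $9Q$, because $K\supseteq\check C$. Concavity and reflection in $x_0$ give $g_K-\sigma_Q\le6e$ on $6Q$. So in cell coordinates the boundary of $K$ is the graph of a bounded concave function $g$. Over $2Q$, its gradient and the mass of its Hessian are therefore bounded.

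For smooth $g$, let $\mathsf m$ be the image of Lebesgue measure under $x\mapsto(x,g(x))$. Then
$$\partial_i\mathbf 1(y\le g)=(\partial_ig)\,\mathsf m,\qquad \partial_i\partial_j\mathbf 1(y\le g)=(\partial_i\partial_jg)\,\mathsf m-\partial_y\big(\partial_ig\,\partial_jg\ \mathsf m\big).$$
The product rule and Lemma 2.2(b) give (6.2). For general $g$, mollify and pass to the limit. ∎
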